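# The Last Iterate of Boosting with the Logistic Loss is Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with the logistic loss is known to be consistent when it returns the iterate of least training error. This manuscript shows that the final selection cannot be dropped. With exact line search and any tolerance $\rho<1$ in the choice of weak learners, there are runs whose error returns to a constant in any prescribed late round, up to $m/\mathrm{polylog}(m)$ for a sample of size $m$. This happens on a noiseless problem on the line, using small decision trees whose weighted errors are as low as desired.

The phenomenon has a sharp threshold. Among losses growing like $\exp(z^\theta)$, the last iterate is consistent under all the usual stopping rules if and only if $\theta\ge 1/3$. Below the threshold, a constant amount of risk can be stored on a vanishing fraction of the sample and later released. At and above it, storing the risk would use it up.

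## 1. Introduction

Boosting adds one weak learner per round to a vote, and normally returns the vote it holds when the rounds run out. For AdaBoost this is well justified. Under weak learning its training error decays exponentially (Freund and Schapire, 1997). In general, its last iterate is consistent when $m^a$ rounds are run on $m$ examples, for any $a\in(0,1)$ (Bartlett and Traskin, 2007).

The corresponding theorem for the logistic loss, due to Telgarsky (2013), concerns a slightly different method, which finishes by returning the iterate with the smallest training error. This step is used only for separable distributions, and that paper suggests it may be unnecessary. There is good reason to think so. Its analysis shows that whenever the training error exceeds $\epsilon$, the next round lowers the empirical risk by an amount determined by $\epsilon$ and a relaxed weak learning rate. Thus only a bounded number of iterates have error above $\epsilon$, however large the sample.

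This argument counts the bad iterates but does not locate them, which raises the question studied here: *how late can the error of boosting relapse, and how does the answer depend on the loss?*

For the logistic loss, a relapse can occur after almost $m$ rounds, and so exactly when the method is stopped. For faster-growing losses, late relapses become impossible precisely at growth $\exp(z^{1/3})$.

### 1.1. Outline

Section 2 gives the algorithm and the loss classes. Section 3 states the main theorem, whose consequences for the last iterate under exact line search are as follows.

| Growth of the loss | $\lceil\ln^2 m\rceil$ rounds | $\lceil m^a\rceil$ rounds, $0<a<1$ |
|---|---|---|
| logistic | inconsistent | inconsistent for every $a$ |
| polynomial | inconsistent | inconsistent for small $a$ |
| $\exp(z^\theta)$, $0<\theta<1/3$ | inconsistent | consistent |
| $\exp(z^\theta)$, $1/3\le\theta\le1$ | consistent | consistent |

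Section 4 constructs the relapsing runs, and Section 5 gives the matching optimization guarantee. Full proofs are in the appendices.

As in Telgarsky (2013), any weak learner within a factor $\rho<1$ of the best may be chosen, and consistency must hold for all such choices. The negative results cover every $\rho<1$, but their choices are adversarial and depend on the stopping time, and the resulting error is a small constant depending on $\rho$ and the loss. Whether relapses occur under exact maximization ($\rho=1$) is not settled here.

### 1.2. Related Work

Boosting with the logistic loss goes back to Friedman et al. (2000). Duffy and Helmbold (1999) gave conditions under which a loss yields a booster. Collins et al. (2002) proved that the empirical risk converges on each fixed sample, and Telgarsky (2012) gave rates whose constants depend on that sample. Consistency requires guarantees that remain useful as the sample grows.

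Such guarantees are known for constrained step sizes (Zhang and Yu, 2005), under lower bounds on curvature (Bickel et al., 2006; Bartlett and Traskin, 2007), and for the logistic loss on nonseparable distributions (Telgarsky, 2013). For the exponential loss, Mukherjee et al. (2013) showed that $13B^6/\epsilon^5$ rounds bring the risk within $\epsilon$ of any competitor of norm $B$, on every sample. Section 5 borrows their strategy of charging growth in the norm to decrease in the risk. A related inequality between decrease and step length underlies the analysis of greedy algorithms by Ganichev and Kalton (2003). Here the strategy is shown to extend down to $\theta=1/3$, below which no sample-independent guarantee exists.

Telgarsky et al. (2015) observed that classification error can be erratic along a minimizing sequence, due to points where the limiting model is undecided. The distribution here has no such points. Last iterates of subgradient methods can also be suboptimal (Kornowski and Shamir, 2026), but there the objective value suffers, whereas here it decreases in every round.

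## 2. Notation and Algorithm

Examples $(x_i,y_i)_{i=1}^m$ are drawn independently from a distribution $\mu$ on $\mathcal X\times\{-1,+1\}$, and $\widehat{\mathbb E}$ denotes the sample average. The weak learners $h\in\mathcal H$ take values in $\{-1,+1\}$. For a finitely supported weighting $\lambda$, set
$$H\lambda=\sum_h\lambda(h)h,\qquad (A\lambda)(x,y)=-y(H\lambda)(x).$$
Call $z_i=(A\lambda)(x_i,y_i)$ the *depth* of example $i$; positive depth means a mistake. The convex risks are $\mathcal L(A\lambda)=\int\ell(A\lambda)\,d\mu$ and $\widehat{\mathcal L}(A\lambda)=\widehat{\mathbb E}\,\ell(z)$. The classification risk is $\mathcal R$, and the Bayes error is $\mathcal R_\star$. The usual measurability conventions for VC classes apply.

**Definition.** The pair $(\mu,\mathcal H)$ is *regular* for $\ell$ if $\mathcal H$ has finite VC dimension and $\inf_\lambda\mathcal L(A\lambda)$ equals $\mathcal L_\star$, the infimum of the convex risk over all measurable predictors.

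This is the assumption of Bartlett and Traskin (2007). For Lipschitz losses, the second condition holds whenever the span of $\mathcal H$ is dense in $L^1$ (Telgarsky, 2013, Appendix B).

Losses are classified by the ratio $\kappa=\ell''/\ell'$. Write $\langle z\rangle=\max\{1,z\}$.

**Definition.** Let $\mathbb L$ contain the twice continuously differentiable losses with $\ell'>0$, $\ell''>0$, and $\ell(-\infty)=0$. For $\theta\in[0,1]$, let $\mathbb L_{\le\theta}$ contain those for which some $K\ge1$ satisfies
$$\kappa(z)\le K\langle z\rangle^{\theta-1}\ \text{ for all } z,\qquad \kappa(z)\ge 1/K\ \text{ for } z\le0.$$
Let $\mathbb L_\theta$ contain those which also have $\kappa(z)\ge\langle z\rangle^{\theta-1}/K$ for all $z$.

The exponential loss lies in $\mathbb L_1$. The logistic loss $\ln(1+e^z)$ has $\kappa(z)=1/(1+e^z)$ and lies in $\mathbb L_{\le0}$. Taking $\kappa(z)=\langle z\rangle^{\theta-1}$ gives a member of each $\mathbb L_\theta$. For $\theta>0$, every member has $\ln\ell(z)=\Theta(z^\theta)$ as $z\to\infty$.

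### 2.1. Algorithm

Fix $\rho\in(0,1)$ and start from $\lambda_0=0$. Round $t$ proceeds as follows, where $z$ denotes the depths under $\lambda_{t-1}$.

1. Choose any $v\in\pm\mathcal H$ with
$$g:=\widehat{\mathbb E}[\ell'(z)\,y\,v(x)]\ \ge\ \rho\sup_{h\in\mathcal H}\big|\widehat{\mathbb E}[\ell'(z)\,y\,h(x)]\big|.$$
2. Let $\phi(s)=\widehat{\mathbb E}\,\ell(z-s\,y\,v(x))$. An *exact* step $\alpha_t$ minimizes $\phi$. A *Wolfe* step satisfies $\phi(\alpha_t)\le\phi(0)-\alpha_tg/3$ and $\phi'(\alpha_t)\ge-g/2$.
3. Set $H\lambda_t=H\lambda_{t-1}+\alpha_tv$.

The method returns $\lambda_{t_m}$. Steps are exact unless stated otherwise. If $v$ makes no mistakes on the sample, the exact step is infinite, and the method stops and returns $v$. A *run* is any sequence of choices allowed by these rules. This is Algorithm 1 of Telgarsky (2013), with its first and third step size options and without the final selection.

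## 3. Consistency Statement and Analysis Sketch

Call a horizon $(t_m)$ *admissible* if $t_m\to\infty$ and $t_m=O(m^a)$ for some $a<1$. Call it *consistent* for $\ell$ if $\mathcal R(H\lambda_{t_m})\to\mathcal R_\star$ almost surely, for every regular problem and every choice of runs.

**Theorem 1.** *Let $\rho\in(0,1)$ and an admissible horizon $(t_m)$ be given.*

1. *If $\ell\in\mathbb L_{\le0}$ is Lipschitz, as the logistic loss is, then $(t_m)$ is inconsistent.*
2. *If $\ell\in\mathbb L_{\le\theta}$ with $\theta<1/3$, and $t_m=O(\ln^2m)$, then $(t_m)$ is inconsistent. If $\theta=0$, then $t_m=O(m^a)$ with $a<1/(K+1)$ suffices.*
3. *If $\ell\in\mathbb L_\theta$ with $\theta\ge1/3$, then $(t_m)$ is consistent.*
4. *If $\ell\in\mathbb L_\theta$ with $0<\theta<1/3$, and $t_m/\ln^{4/\theta}m\to\infty$, then $(t_m)$ is consistent.*
5. *With Wolfe steps, $(t_m)$ is consistent for every $\ell\in\mathbb L$.*

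*Parts 1 and 2 are witnessed by a single problem with $\mathcal R_\star=0$. On it, $\liminf_m\mathcal R(H\lambda_{t_m})\ge c_0$ almost surely, where $c_0>0$ does not depend on the horizon.*

The following calculation motivates the threshold, though it is not used in the proofs. Suppose a constant amount of risk sits on a few examples of depth about $Z$. Their total first and second derivatives are then about $W=Z^{\theta-1}$ and $V=Z^{2\theta-2}$. A round with a large edge and step length $\alpha$ lowers the risk by about $W+V\alpha^2$. Doubling or halving the depth takes $Z/\alpha$ such rounds, which at the best $\alpha$ costs
$$Z\sqrt{WV}=Z^{(3\theta-1)/2}.$$
This is summable over dyadic $Z$ exactly when $\theta<1/3$. In that case the risk can be moved to great depth, left there while cheap rounds pass, and brought back.

## 4. The Slowly Growing Case ($\theta<1/3$)

All the negative results use one problem.

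**Example.** Let $x$ be uniform on $[-1,1]$, with label $y(x)=+1$ if $x\ge0$ and $y(x)=-1$ otherwise. Let $\mathcal H$ be the decision trees on the line with at most ten leaves. This class has finite VC dimension and dense span, and it contains the target. The problem is therefore regular for every loss in $\mathbb L$, and it meets all the hypotheses of the consistency theorem of Telgarsky (2013).

**Theorem 2.** *Let $\theta<1/3$, $\ell\in\mathbb L_{\le\theta}$, and $\rho\in(0,1)$ be given. There are $c_0,C_0>0$ with the following property. Suppose*
$$T\ge C_0,\qquad Y:=C_0(T\ln^3T)^{1/(1-\theta)},\qquad m\ge C_0\,Y^\theta\,\ell(Y)\ln^2Y.$$
*Then every sample of $m$ distinct points from the Example admits a run such that:*

- *every weak learner has weighted error at most $(1-\rho)/2$;*
- *$H\lambda_T$ misclassifies a whole interval containing at least $c_0m$ sample points.*

For the logistic loss, the condition reads $m\ge C\,T\ln^5T$. By the next result, this range is optimal up to the logarithmic factor.

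**Proposition 3.** *For the logistic loss, suppose every round has $g\ge\gamma\,\widehat{\mathbb E}\,\ell'(z)$, where $\gamma>0$. Then the training error is zero after every round $t\ge8m/\gamma^2$.*

### 4.1. Storing the Risk

Set $\eta=(1-\rho)/2$, and fix $\omega\in(2/3,1-\theta)$. Sort the sample, and call a set of consecutive sample points an *interval*. Given a union $E$ of at most four intervals, let $h_E$ disagree with $y(\cdot)$ exactly on $\bigcup_{i\in E}[x_i,x_{i+1})$, where $x_{m+1}=\infty$. It has at most nine sign changes, so $h_E\in\mathcal H$. A step of length $\alpha$ along $h_E$ *sinks* the points of $E$, adding $\alpha$ to their depths, and *raises* all other points by $\alpha$.

The construction takes place within an interval of $n=\Theta(m)$ points, and sums are normalized by $n$. A set $P$ has *mass* $|P|/n$, *weight* $n^{-1}\sum_{i\in P}\ell'(z_i)$, and *risk* $n^{-1}\sum_{i\in P}\ell(z_i)$. Two facts govern every round.

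- If $E$ has at most an $\eta$ fraction of the total weight, then $g\ge\rho\,\widehat{\mathbb E}\,\ell'(z)$. Such a round is allowed by the algorithm, and is called *legal*.
- The exact step ends when the sinking and rising points have equal weight.

At a *scale* $Z$, write
$$\xi=\ln Z,\qquad b=3K\xi,\qquad \sigma=Z^{1-\theta}/\xi .$$
Every scale used will be at least a large constant $Z_0$, and will satisfy
$$n\ge Z^\theta\xi^2\ell(Z).\tag{1}$$
In this section and Appendix B, the constants $c,C$ and those in $O(\cdot)$ do not depend on $Z_0$, and $o(\cdot)$ refers to $Z\to\infty$.

A *block of scale $Z$* is an interval with mass in $[1/\ell(Z),2/\ell(Z)]$. Its *spread* is the difference between its largest and smallest depths. The stored risk is held by one or two blocks, which form the *reservoir*. The reservoir is *healthy at scale $Z$* if its risk is at least $1/8$, and its blocks have scales in $[Z/2,2Z]$ and spreads at most $\sigma$.

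For a block $P$, define
$$w^+(P)=\frac{|P|}{n}\,\ell'\Big(\max_{P}z+\sigma\Big),\qquad w^-(P)=\frac{|P|}{n}\,\ell'\Big(\min_{P}z-\sigma\Big),$$
and let $W^\pm$ be their sums over the reservoir. These bound the reservoir's weight after any displacement of its points by at most $\sigma$.

**Lemma 4.** *Suppose the reservoir is healthy and the whole sample has risk at most $1$. Then all depths in the reservoir are at most $3Z$, one of its blocks has all depths at least $Z/100$, and*
$$c/Z\le W^-\le W^+\le CZ^{\theta-1},\qquad W^+\le CW^-.$$

Besides the reservoir, the run keeps a *near pool* $N$ and a *far pool* $F$. Each is an interval of constant depth, with mass in $[1/4,1]$. To *cut* an interval is to remove it from one end of $N$. A *retired* point rises in all remaining rounds. The state is *ready at scale $Z$* if:

- $N$ has depth in $[-2b,0]$, and $F$ has depth in $[-3Z^{1/3},0]$;
- the total weight is at most $\xi Z^{\theta-1}$;
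- all points outside the pools and the reservoir are retired.

**Lemma 5.** *There are arbitrarily large $Z_0$, each with some $\pi>0$, such that the following holds for all large $m$ and $n=\lfloor\pi m\rfloor$. Two legal rounds lead to a ready state at scale $Z_0$, with total risk below $1$, pools of mass at least $3/8$, and all retired points at negative depth. The reservoir is one block of scale $Z_0$, with zero spread and risk at least $1/4$.*

The total risk never increases, so it stays below $1$ from then on.

### 4.2. Short and Long Rounds

Short rounds let time pass cheaply, and they prepare long rounds. Long rounds transfer risk between two blocks.

**Short phases.** Start from a ready state with a healthy reservoir, and let $W$ be the current value of $W^-$. Cut two intervals $Q_1,Q_2$ of equal mass in $[\xi^2Z^{\theta-1},2\xi^2Z^{\theta-1}]$. In each *short round*, sink:

- $Q_1$ or $Q_2$, in alternation;
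- $N$, if its depth is at most $-5b$;
- $F$, if its depth is at most $-Z^{1/3}$;
- the current ballast interval, if there is one.

The phase may begin with *idle* rounds, which have no ballast. During them, one new block of scale in $[Z/2,2Z]$ may be cut, in pieces, and added to the reservoir once complete.

The phase ends by *loading ballast*. Let $J$ be a large constant, and let $d_j=\xi^{2^{J+1-j}}$. For $j=1,\dots,J$ in turn, cut an interval $P_j$ whose weight at depth $d_j$ would lie in $[\eta W/16,\eta W/8]$, and sink it until its depth is at least $d_j$. The ballast temporarily outweighs the reservoir, which will make the next long round legal.

**Lemma 6.** *In a short phase of at most $2Z^{1-\theta}/\xi^3$ rounds, every round is legal and has length in $[1,4b]$. The pool $N$ stays at depths in $[-9b,0]$, and $Q_1,Q_2$ stay at negative depths. Loading takes $O(d_1)$ rounds. Afterwards:*

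- *the total weight is at most $1$;*
- *the ballast has depths at most $d_1+4b$ and weight at least $J\eta W/20$;*
- *the reservoir has weight at most $C_1W$, where $C_1$ does not depend on $J$.*

Fix $J\ge20(C_1+1)/\eta^2$.

**Long rounds.** Suppose the reservoir consists of a source block $S$ and a goal block $G$, each carrying a pointer to one of its points. List the points of $G$ cyclically from its pointer, followed by those of $S$ in the same way. For a prefix $D$ of this list, put
$$\Phi_D(u)=\frac1n\sum_{i\in(S\cup G)\setminus D}\ell'(z_i-u)-\frac1n\sum_{i\in D}\ell'(z_i+u).$$
This is the rate at which the reservoir loses risk at step length $u$ when $D$ sinks. It is decreasing in $u$.

Let $s$ be the length that would bring $F$ to depth $-b$. Take the longest prefix $D$ with $\Phi_D(s)\ge Z^{-2}$, and sink $D\cup F$. Then advance each pointer past the points of its block that sank, retire $Q_1,Q_2$ and the ballast, and exchange the names of the pools.

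**Lemma 7.** *Suppose a long round follows a short phase, the reservoir is healthy, all retired points have negative depth, and $F$ is within $4b$ of depth $-Z^{1/3}$.*

1. *The round is legal and has length in $(s,s+b)$. The resulting state is ready at each of the scales $Z/2$, $Z$, and $2Z$, with all retired points at negative depth.*
2. *The mean depth of $G$ minus that of $S$ increases by at least $cZ^{1/3}$.*
3. *If only an $O(\xi^{-2})$ fraction of each block starts the round at depths in $(-Z^{2/3},Z^{2/3})$, then the reservoir loses risk $O(Z^{-2/3}\xi^{-2})$.*

Both kinds of round sink at most four intervals, since a cyclic segment of a block consists of at most two.

### 4.3. Proof Sketch of Theorem 2

The run visits the scales $Z_j=2^{\min\{j,2k-j\}}Z_0$ for $j=0,\dots,2k$, with deadlines $T_0<\dots<T_{2k}=T$. Stage $j$ works at scale $Z=Z_j$. It starts from a ready state whose reservoir is a single block $S$ of that scale, and proceeds as follows.

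1. Start a short phase, and idle through round $T_j$. If $j=2k$, stop.
2. Continue to idle while cutting a block $G$ of scale $Z_{j+1}$, in $\lceil\xi^2/2\rceil$ consecutive pieces of nearly equal size. Between cuts, wait until the step lengths add up to at least $\xi^2Z^{2/3}$. Then load ballast.
3. Play a long round. If some point of $S$ now has depth below $2Z^{2/3}$, retire $S$ and end the stage. Otherwise, play a short phase with no idle rounds, and repeat this step.

The pieces of $G$ are staggered so that they cross depth zero one at a time, as Lemma 7(3) requires. Each stage then loses risk $O(1/\ln^2Z_j)$, which is summable. Almost all the waiting is done at the largest scale, where it is cheapest. In round $T$ the reservoir is again a block of scale $Z_0$, and Lemma 4 shows that it is entirely misclassified.

## 5. The Rapidly Growing Case ($\theta\ge1/3$)

The positive results follow from an optimization guarantee that needs neither separability nor finite VC dimension.

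**Theorem 8.** *Let $\ell\in\mathbb L$, $\rho\in(0,1]$, $B\ge1$, and $\epsilon>0$ be given. There is $C$, depending only on these, such that the following holds for every sample of size $m\ge2$, every binary class, and every $\bar\lambda$ with $\|\bar\lambda\|_1\le B$. If a run has not stopped by round $T$ and*
$$\widehat{\mathcal L}(A\lambda_T)>\widehat{\mathcal L}(A\bar\lambda)+\epsilon,$$
*then:*

1. *$T\le C$, if steps are exact and $\ell\in\mathbb L_\theta$ with $\theta\ge1/3$;*
2. *$T\le C\ln^{4/\theta}m$, if steps are exact and $\ell\in\mathbb L_\theta$ with $0<\theta<1/3$;*
3. *$T\le C$, if Wolfe steps are used.*

Theorem 2 shows that part 1 fails for every $\theta<1/3$ and $\rho<1$. Indeed, in the Example a multiple of the target has arbitrarily small risk, while the relapsing run keeps its risk above $c_0\ell(0)$.

### 5.1. Proof Sketch of Theorem 8

Let $M$ bound the distance from the current iterate to $\bar\lambda$. The aim is to show that a step of length $\alpha$ lowers the risk by at least $c\alpha/M$. Then $\ln M$ can grow only by a constant, which keeps the gradient large. Wolfe steps have this property by design, and that case is the standard argument.

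For a long exact step, an example of depth $u\ge1$ contributes in two ways. Per unit of its risk, it contributes $u^\theta/M$ through the initial slope, and $\min\{\alpha^2u^{2\theta-2},1\}$ through curvature. Since
$$u^\theta/M+\alpha^2u^{2\theta-2}\ \ge\ 2\alpha\,u^{(3\theta-2)/2}M^{-1/2}$$
and $u\le M$, these suffice when $\theta\ge1/3$.

## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

P. L. Bartlett and M. Traskin. AdaBoost is consistent. *JMLR*, 8, 2007.

P. J. Bickel, Y. Ritov, and A. Zakai. Some theory for generalized boosting algorithms. *JMLR*, 7, 2006.

M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48, 2002.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

N. Duffy and D. Helmbold. Potential boosters? *NIPS*, 1999.

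Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.

J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28, 2000.

M. Ganichev and N. J. Kalton. Convergence of the weak dual greedy algorithm in $L_p$-spaces. *Journal of Approximation Theory*, 124, 2003.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.

M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.

M. Telgarsky. Boosting with the logistic loss is consistent. *COLT*, 2013.

M. Telgarsky, M. Dudík, and R. E. Schapire. Convex risk minimization and conditional probability estimation. *COLT*, 2015.

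T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33, 2005.

## Appendix A. The Loss Classes $\mathbb L_{\le\theta}$ and $\mathbb L_\theta$

**Lemma 9.** *Let $\ell\in\mathbb L_{\le\theta}$.*

(a) *If $z\le0\le s$, then $\ell'(z-s)\le e^{-s/K}\ell'(z)$.*

(b) *If $|s|\le\langle z\rangle^{1-\theta}/2$, then $|\ln\ell'(z+s)-\ln\ell'(z)|\le2K|s|\langle z\rangle^{\theta-1}$.*

(c) *For all $z$, $c\,\ell(z)/\langle z\rangle\le\ell'(z)\le C\langle z\rangle^{\theta-1}\ell(z)$.*

(d) *If $Z>0$ and $z\le Z$, then $\ell(z)\le\ell(0)+\max\{z,0\}\,\ell(Z)/Z$. Also $\ell'(Z/2)\le2\ell(Z)/Z$ and $\ell(Z)\ge\ell'(0)Z$.*

(e) *If $\ell\in\mathbb L_\theta$, then $\ell(z)\le K\langle z\rangle^{1-\theta}\ell'(z)$. Moreover, $\ell''(z+s)$ is within constant factors of $\langle z\rangle^{2\theta-2}\ell(z)$ whenever $|s|\le\langle z\rangle^{1-\theta}/2$.*

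**Proof.** Parts (a) and (b) follow by integrating $\kappa=(\ln\ell')'$. In (b), $\langle\cdot\rangle$ stays within a factor $2$ of $\langle z\rangle$ on the range of integration. Part (d) is convexity.

For the lower bound in (c), integrating (a) gives $\ell(z)\le K\ell'(z)$ when $z\le0$. When $z\ge0$, convexity gives $\ell(z)\le\ell(0)+z\ell'(z)\le(K+z)\ell'(z)$. For the upper bound, integrate $\ell'$ over $[z-\langle z\rangle^{1-\theta}/2,\,z]$ and use (b).

For (e), integrate $\ell'(u)\le K\langle z\rangle^{1-\theta}\ell''(u)$ over $u\le z$. The second claim then follows from $\ell''=\kappa\ell'$, (b), and (c). ∎

In particular, any set of mass at most $1$ and depth at most $-b$ has weight at most $\ell'(0)Z^{-3}$.

## Appendix B. Deferred Material from Section 4

### B.1. Proof of Lemma 4

Let $P$ be a reservoir block of scale $Z'$. Its risk is at most $1$ and its mass is at least $1/\ell(Z')$, so its smallest depth is at most $Z'$. Its largest depth is therefore at most $Z'+\sigma\le3Z$. By Lemma 9(b,c),
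$$w^+(P)\le 2\ell'(Z'+2\sigma)/\ell(Z')\le CZ^{\theta-1}.$$

Call $P$ *deep* if its largest depth is at least $Z'/40$. A deep block has all depths at least $Z/100$, and $w^+(P)\le2w^-(P)$ by Lemma 9(b). If $P$ is not deep, Lemma 9(d) shows that its risk is at most $1/20+o(1)<1/16$, and that
$$w^+(P)\le2\ell'(Z'/2)/\ell(Z')\le4/Z'.$$

Some block has risk at least $1/16$, and so is deep. By Lemma 9(c) its weight is at least $c/Z$. Hence $W^-\ge c/Z$, and $W^+\le2W^-+8/Z\le CW^-$. ∎

### B.2. Proof of Lemma 5

At first, ignore the rounding of masses. Take a large $U$, and define $\pi$ by $\pi\ell'(U)=(1-\pi)\ell'(-U)$. In round 1, sink an interval $I$ of $n=\pi m$ points. The exact step is $U$.

In round 2, sink an initial subinterval $S\subset I$ of mass $p=1/(3\ell(U+s))$, where $s$ is to be determined. The exact step equals $s$ precisely when
$$\frac{\ell'(U+s)}{3\ell(U+s)}=(1-p)\,\ell'(U-s)+\frac{\ell'(U)}{\ell'(-U)}\,\ell'(-U-s).\tag{2}$$
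Consider $s\in[U,\,U+2K\ln U]$. By Lemma 9(c), the left side lies between $c/U$ and $CU^{\theta-1}$. The last term is at most $\ell'(U)e^{-U/K}\le e^{-U/(2K)}$, since $\ln\ell'(U)=O(U^{1/3})$. Thus the right side is at least $\ell'(0)/2$ at the left endpoint, and is $O(U^{-2})$ at the right endpoint. By continuity, (2) has a solution between the endpoints.

The two rounds have weighted errors $\pi$ and $p/2$, both below $\eta$ for large $U$. Define $Z_0$ by $\ell(Z_0)=3/(2p)$. Monotonicity and Lemma 9(d) give $2U\le Z_0\le5(U+s)$. So $S$ is a block of scale $Z_0$, with zero spread and risk $1/3$.

Split $I\setminus S$ into two equal pools, which have depth $U-s\in(-2K\ln U,0)$. Retire the complement of $I$. The total weight is twice the left side of (2), which is $O(Z_0^{\theta-1})$. All points outside $S$ have negative depth, so by Lemma 9(c) their risk is $O(Z_0^{\theta-1})$ as well.

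Every required inequality holds strictly, and exact steps depend continuously on the masses. The conclusions therefore survive rounding once $m$ is large. ∎

### B.3. Proof of Lemma 6

The cuts are possible by (1). A single point has mass at most $C/(Z\xi^2)$. At depth $d_j\le Z/2$, it has weight at most $2\ell(Z)/(Zn)\le2/(Z\xi^2)=o(W)$. Each $P_j$ has mass at most $W/\ell'(0)$.

Let $-r\in[-2b,0]$ be the initial depth of $N$. The intervals $Q_1,Q_2$ always move in opposite directions, so their depths sum to $-2r$. The pool $N$ had mass at least $1/4$ and weight at most $\xi Z^{\theta-1}$. Hence each $Q_i$, while at depth at most $-r$, has weight at most
$$8\xi^3Z^{2\theta-2}=o(W).$$

Assume inductively that all earlier rounds had length at most $4b$, and that the interval $Q_i$ about to sink has depth in $[-2r,-r]$. The following bounds then hold at all step lengths up to $4b$.

- The original reservoir has risen by $O(Z^{1-\theta}/\xi^2)\le\sigma$, so its weight lies between $W$ and the initial value of $W^+$.
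- A sinking pool stays at depth at most $-b$, so its weight is $o(W)$.
- The sinking ballast stays at depth at most $d_j+4b$, so its weight is at most $\eta W/4$ by Lemma 9(b).
- All points outside $Q_1\cup Q_2$ together weigh at most $2\xi Z^{\theta-1}$, since only the pools and the ballast can gain weight.

The sinking set starts with weight at most $\eta W/4+o(W)\le\eta W$, so the round is legal. At depth zero, $Q_i$ would weigh at least $\ell'(0)\xi^2Z^{\theta-1}$, which exceeds the weight of all rising points. The step therefore ends earlier, and has length less than $2r\le4b$.

When the step ends, the two sides have equal weight, so $Q_i$ weighs at least $W/2$. Since it began with weight $o(W)$ and $\kappa\le K$, it sank by at least $1$. Its depth is now in $(-r,0)$, which puts its partner in $(-2r,-r)$ and completes the induction. The total weight is twice that of the rising side, so it is at most $1$. The range of depths for $N$ follows from its rule.

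Loading $P_j$ takes steps of total length at most $d_j+13b$. After that, $P_j$ stays within $O(\sqrt{d_j})$ of depth $d_j$, because $d_{j+1}=\sqrt{d_j}$ and $b=O(\sqrt{d_j})$. By Lemma 9(b) and $\theta<1/2$, its weight stays within a factor $1+o(1)$ of its weight at depth $d_j$. This gives the claims about loading and the ballast.

Lastly, a newly cut block has negative depths and mass $O(1/Z)$, so its weight is $O(1/Z)=O(W)$. Together with Lemma 4, this bounds the reservoir's weight by $C_1W$. ∎

### B.4. Proof of Lemma 7

Here $W^\pm$ are evaluated at the start of the long round. Note that $s=Z^{1/3}+O(\xi)$ and $s+b\le\sigma$. The empty prefix has $\Phi_\emptyset(s)\ge W^->Z^{-2}$, and the full list has a negative value. So $D$ exists and is a proper prefix. Let $D'$ be the next longer prefix.

*Part 1.* By Lemma 6, $D\cup F$ has weight at most $(C_1+1)W$. By the choice of $J$, this is at most $\eta$ times the weight of the ballast, so the round is legal.

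At length $s$, the pool $F$ weighs less than $Z^{-2}\le\Phi_D(s)$, so the step continues past $s$. The rising points outside the reservoir began with depths at most $d_1+4b=o(Z^{1/3})$ and total weight at most $1$. By Lemma 9(a), from length $s$ onward they have negative depths and weight at most $Z^{-2}$. The whole rising side then weighs at most $W^++Z^{-2}=O(Z^{\theta-1})$.

At length $s+b$, the pool $F$ would weigh at least $\ell'(0)/4$, so the step ends earlier. Afterwards, the total weight is $O(Z^{\theta-1})$, the new near pool has depth in $(-b,0)$, and the new far pool is within $13b$ of depth $-Z^{1/3}$. This state is ready at all three scales.

*Part 2.* Let $f_G$ and $f_S$ be the fractions of the two blocks that sink. A step of length $\alpha$ increases the difference of mean depths by $2\alpha(f_G-f_S)$. For any prefix, the two sums defining $\Phi(s)$ add up to at least $W^-$.

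If $G\subseteq D$, then $f_G=1$. Since $\Phi_D(s)>0$, the rising sum is at least $W^-/2$. It is also at most $(1-f_S)W^+$, so $1-f_S\ge c$ by Lemma 4.

Otherwise $f_S=0$ and $D'\subseteq G$. Since $\Phi_{D'}(s)<Z^{-2}$, the sinking sum for $D'$ is at least $(W^--Z^{-2})/2$. It is also at most $(f_G+1/|G|)W^+$. As $|G|\ge\xi^2/2$ by (1), it follows that $f_G\ge c$.

*Part 3.* The reservoir loses risk $\int_0^\alpha\Phi_D\le\alpha\Phi_D(0)$, so it suffices to prove $\Phi_D(0)=O(1/(Z\xi^2))$. Write
$$\Phi_D(0)\le\Phi_D(s)+\frac1n\sum_{i\in S\cup G}\big[\ell'(z_i+s)-\ell'(z_i-s)\big].\tag{3}$$
By (1), each block has at least $cZ^\theta\xi^2$ points. Comparing $D$ with $D'$ therefore gives
$$\Phi_D(s)\le Z^{-2}+\frac{2W^+}{\min\{|S|,|G|\}}=O\!\left(\frac1{Z\xi^2}\right).$$

By Lemma 9(d), a whole block placed at depth $Z/4$ would weigh $O(1/Z)$. Split the sum in (3) according to depth.

- Depths at least $Z/8$ contribute $O(sZ^{\theta-1}W^+)=O(Z^{2\theta-5/3})$, by Lemma 9(b).
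- Depths in $[Z^{2/3},Z/8)$ contribute $O(sZ^{-4/9}/Z)=O(Z^{-10/9})$, again by Lemma 9(b).
- Depths in $(-Z^{2/3},Z^{2/3})$ contribute $O(1/(Z\xi^2))$, by hypothesis.
- Depths at most $-Z^{2/3}$ contribute $O(Z^{-2})$, by Lemma 9(a).

Since $\theta<1/3$, each contribution is $O(1/(Z\xi^2))$. ∎

### B.5. Proof of Theorem 2

*Schedule.* Take a large $Z_0$ from Lemma 5. Let $k$ be least such that $Z_k=2^kZ_0$ satisfies $Z_k^{1-\theta}/\ln^3Z_k\ge T$. For large $C_0$, this gives $k\ge1$ and $Z_k\le Y$, and (1) holds at every scale.

Put $T_{-1}=2$ and $T_j=T_{j-1}+\tau_j$. Take $\tau_j=\lceil4Z_j^\omega\rceil$ for $j\ne k$, and choose $\tau_k$ so that $T_{2k}=T$. Since $\sum_{j\ne k}\tau_j=O(Z_k^\omega)=o(T)$, every $j$ satisfies
$$4Z_j^\omega\le\tau_j\le Z_j^{1-\theta}/\ln^3Z_j .$$

Run the stages of Section 4.3. The proof is by induction over rounds, with the following hypotheses: the reservoir has been healthy, the pools have had mass at least $1/4$, and each completed stage $j$ has ended by round $T_j+Z_j^\omega$. Consider stage $j$, with $Z=Z_j$.

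*The lemmas apply.* Step 1 has between $Z^\omega$ and $\tau_j$ idle rounds, each of length at least $1$. These bring $F$ within $4b$ of depth $-Z^{1/3}$. They also raise the previous source to negative depth, since it was retired at depth $O(\xi^4Z^{2/3})$, as shown below. Step 2 takes $O(\xi^4Z^{2/3})$ rounds, so the opening phase is within the limit of Lemma 6.

After each long round, the far pool is within $13b$ of depth $-Z^{1/3}$. The next loading has total length at least $d_J=\xi^2$, which restores the distance to at most $4b$. So Lemma 7 applies to every long round.

*Number of rounds.* When $G$ is complete, its depths lie in $[-Z,0]$, and those of $S$ lie in $[Z/200,3Z]$. The difference of mean depths thus starts at $-4Z$ or more, and short rounds do not change it. At the start of each long round, all depths in $S$ are at least $Z^{2/3}$, because a loading raises them by only $O(d_1)$. At these times the difference is at most $3Z$.

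By Lemma 7(2), the stage has $O(Z^{2/3})$ long rounds. Steps 2 and 3 therefore take $O((\xi^4+d_1)Z^{2/3})\le Z^\omega$ rounds.

*Spreads.* The pointers ensure that, within a stage, the numbers of long rounds in which two points of one block sink differ by at most one. Every long round has length $Z^{1/3}+O(\xi)$. The difference between the depths of two such points therefore changes by $O(\xi Z^{2/3})$ over all the long rounds of the stage.

The pieces of $G$ start at depths spaced $\xi^2Z^{2/3}+O(\xi)$ apart, and each block serves in at most two stages. So all spreads are $O(\xi^4Z^{2/3})\le\sigma$. Moreover, at most one piece of $G$ meets $(-Z^{2/3},Z^{2/3})$ at any time, and $S$ avoids this range at the start of each long round. Thus Lemma 7(3) applies. When $S$ is retired, its depths are at most $O(\xi^4Z^{2/3})$.

*Risk.* The reservoir loses risk in three ways.

- The long rounds cost $O(Z^{2/3})\cdot O(Z^{-2/3}\xi^{-2})=O(\xi^{-2})$.
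- The short rounds have total length $O(Z^{1-\theta}/\xi^2)$, during which the reservoir weighs $O(Z^{\theta-1})$. They cost $O(\xi^{-2})$.
- Retiring $S$ costs $O(\xi^4Z^{-1/3})$, by Lemma 9(d).

The total over all stages is at most $C\sum_{i\ge0}(\ln Z_0+i\ln2)^{-2}=O(1/\ln Z_0)$. For large $Z_0$, the reservoir's risk therefore stays above $1/8$.

*Mass.* A stage cuts mass $O(1/Z)$ for $G$, and $O(\xi^2Z^{\theta-1})$ in each of its $O(Z^{2/3})$ short phases. The total is $O(\xi^2Z^{\theta-1/3})$. As $\theta<1/3$, the sum over all stages is below $1/8$ for large $Z_0$. The pools keep mass at least $1/4$, and the induction is complete.

*Conclusion.* After round $T$, the reservoir is a single healthy block of scale $Z_0$. By Lemma 4, all its points have positive depth. It has at least $n/\ell(Z_0)\ge c_0m$ points, where $c_0=\pi/(2\ell(Z_0))$. The function $y(x)(H\lambda_T)(x)$ is constant on each $[x_i,x_{i+1})$, so the whole interval spanned by the block is misclassified. ∎

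### B.6. Proof of Proposition 3

Let $W=\widehat{\mathbb E}\,\ell'(z)$. For the logistic loss, $\ell''(z+s)\le e\,\ell'(z)$ when $|s|\le1$. A step of length $\gamma/e$ therefore lowers the empirical risk by at least $\gamma^2W/(2e)$, and the exact step does at least as well.

Since $\ell'=1-e^{-\ell}$, subadditivity gives $mW\ge1-e^{-m\widehat{\mathcal L}}$. So while $m\widehat{\mathcal L}\ge\ln2$, each round lowers the risk by at least $\gamma^2/(4em)$. The initial risk is $\ln2$, and $4e\ln2<8$. Hence $m\widehat{\mathcal L}<\ln2$ for all $t\ge8m/\gamma^2$, which forces every depth to be negative. ∎

## Appendix C. Deferred Material from Section 5

**Proof of Theorem 8.** Constants here may depend on $\ell,\rho,B,\epsilon$. In parts 1 and 3, set $M_0=B$. In part 2, set $M_0=B+\bar Z^2$, where $\bar Z=\max\{1,\ell^{-1}(m\ell(0))\}$. Since $\widehat{\mathcal L}\le\ell(0)$ throughout, $\bar Z$ bounds every depth, and $\bar Z=O(\ln^{1/\theta}m)$. Put $M_t=M_{t-1}+\alpha_t$.

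Fix a round $t\le T$. Let $z$ and $\bar z$ be the depths under $\lambda_{t-1}$ and $\bar\lambda$, and write
$$u=\langle z\rangle,\qquad M=M_{t-1},\qquad \alpha=\alpha_t,\qquad \Delta=\phi(0)-\phi(\alpha).$$
By convexity, $X:=\widehat{\mathbb E}[\ell'(z)(z-\bar z)]\ge\epsilon$. Since $\|\lambda_{t-1}-\bar\lambda\|_1\le M$,
$$g\ge\rho X/M\ge\rho\epsilon/M.\tag{4}$$
The main claim is that
$$\Delta\ge c\,\alpha/M.\tag{5}$$
For Wolfe steps, this follows from (4) and the first Wolfe condition. Suppose then that the step is exact, so that
$$g=\int_0^\alpha\phi''(s)\,ds,\qquad \Delta=\int_0^\alpha s\,\phi''(s)\,ds .$$

*Short steps.* By Lemma 9(e), $\phi''$ varies by a bounded factor on $[0,1/2]$. Splitting both integrals at $\min\{\alpha,1/2\}$ gives
$$\Delta\ge c\,g\min\{\alpha,1\}.\tag{6}$$
With (4), this proves (5) when $\alpha\le1$.

*Long steps.* Suppose $\alpha>1$. The inequality $\ell'(z)(z-\bar z)\ge\ell'(z)u/2-C$ holds pointwise. For $z\ge2B$ it is immediate, and for $z\le2B$ both sides are bounded, by Lemma 9(a). Hence $\widehat{\mathbb E}[\ell'(z)u]\le2X+2C\le C'X$. Combining this with (4), (6), and Lemma 9(e),
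$$\Delta\ge c\,\widehat{\mathbb E}\big[\ell(z)\,u^\theta/M\big].$$
Next, restrict each example's contribution to $\int_0^\alpha s\phi''(s)\,ds$ to the range $s\le u^{1-\theta}/2$. Lemma 9(e) gives
$$\Delta\ge c\,\widehat{\mathbb E}\big[\ell(z)\min\{\alpha^2u^{2\theta-2},1\}\big].$$

Now $u^{(3\theta-2)/2}\ge M^{-1/2}$ in both cases. In part 1, the exponent is at least $-1/2$ and $1\le u\le M$. In part 2, the exponent is at least $-1$ and $1\le u\le\sqrt M$. Consequently,
$$u^\theta/M+\alpha^2u^{2\theta-2}\ge2\alpha/M.$$
Adding the two bounds on $\Delta$, and using $\widehat{\mathbb E}\,\ell(z)\ge\epsilon$, yields $\Delta\ge c\min\{\alpha/M,1\}$.

It remains to show that $\alpha\le CM$. Suppose $\alpha\ge2M$. After the step, all depths are at most $2\alpha$, and the examples on which $v$ is correct have depths at most $-\alpha/2$. Those examples carry half of $\widehat{\mathbb E}\,\ell'$, since the step is exact. By Lemma 9(a,c),
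$$\epsilon\le\widehat{\mathcal L}(A\lambda_t)\le C\alpha e^{-\alpha/(2K)},$$
so $\alpha\le C$. This proves (5).

*Summation.* By (5), $\Delta\ge c\ln(M_t/M_{t-1})$. The decreases sum to at most $\ell(0)$, so $M_T\le CM_0$. By (4), every round then has $g\ge c/M_0$.

In all three parts, $\phi''\le C$ on $[0,\alpha]$. For exact steps, this holds because $\ell''\le C\ell$ and $\phi\le\ell(0)$ there. For Wolfe steps, it holds because all depths lie in $[-CB,CB]$. Both kinds of step increase $\phi'$ by at least $g/2$, so $\alpha_t\ge c/M_0$. Therefore $cT/M_0\le M_T\le CM_0$, and $T\le CM_0^2$. ∎

## Appendix D. Proof of Consistency and Inconsistency

**Proof of Theorem 1, parts 1 and 2.** Apply Theorem 2 with $T=t_m$. Its condition on $m$ holds for all large $m$ in each case.

- If $\theta=0$ and $\ell$ is Lipschitz, it suffices that $t_m\ln^5t_m=o(m)$, which holds for every admissible horizon.
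- If $\theta=0$ in general, then $\ell(Y)=O(Y^{K+1})$. So $t_m=O(m^a)$ with $a<1/(K+1)$ suffices.
- If $0<\theta<1/3$, then $\ln\ell(Y)=O(Y^\theta)=o(\sqrt T)$, because $\theta/(1-\theta)<1/2$. So $t_m=O(\ln^2m)$ suffices.

The sample points are almost surely distinct. By the Glivenko–Cantelli theorem, an interval of empirical mass at least $c_0$ has probability at least $c_0-o(1)$, uniformly and almost surely. Hence $\liminf_m\mathcal R(H\lambda_{t_m})\ge c_0$. ∎

**Proof of Theorem 1, parts 3–5.** The argument uses clipping, as in Bartlett and Traskin (2007). Let $\mathcal H$ have VC dimension $d$. Consider the sets $\{(x,y):-yf(x)>s\}$, where $s\in\mathbb R$ and $f$ is a linear combination of $t_m$ weak learners. By Sauer's lemma, applied to $\mathcal H$ and then to halfspaces in $\mathbb R^{t_m}$, these sets induce at most $(m+1)^{dt_m+t_m+1}$ patterns on $m$ points.

The VC inequality (Devroye et al., 1996, Theorem 12.5) states that a family with at most $N$ such patterns has uniform deviation above $\delta$ with probability at most $8Ne^{-m\delta^2/32}$. These probabilities are summable for an admissible horizon. By Borel–Cantelli, the uniform deviation tends to zero almost surely. In particular, runs that stop early with a perfect weak learner have error tending to zero, so only the other runs need be considered.

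Fix $\epsilon>0$. Choose $\bar\lambda$ with $\mathcal L(A\bar\lambda)\le\mathcal L_\star+\epsilon$, and $r>0$ with $\ell(-r)\le\epsilon$. By the strong law and Theorem 8, almost surely, for all large $m$,
$$\widehat{\mathcal L}(A\lambda_{t_m})\le\mathcal L_\star+3\epsilon.$$
Let $f_m$ be $H\lambda_{t_m}$ clipped to $[-r,r]$. Clipping preserves the classifier and raises the empirical risk by at most $\epsilon$. Moreover,
$$\ell(-yf_m(x))=\ell(-r)+\int_{-r}^r\mathbf 1\big[-y(H\lambda_{t_m})(x)>s\big]\,\ell'(s)\,ds .$$
The uniform deviation bound therefore shows that $f_m$ eventually has convex risk at most $\mathcal L_\star+5\epsilon$.

Finally, $\ell$ is convex with $\ell'(0)>0$, so it is classification calibrated: the excess classification risk tends to zero whenever the excess convex risk does (Bartlett et al., 2006, Theorems 1 and 2). Letting $\epsilon\to0$ along a sequence gives $\mathcal R(H\lambda_{t_m})\to\mathcal R_\star$ almost surely. ∎
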